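# A Short Proof of Community Recovery in the Degree-Heterogeneous Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Degree-Heterogeneous Stochastic Block Model (DHSBM), each vertex $u$ sends arcs to its own community with an unknown probability $p_u$, and to the other community with an unknown probability $q_u<p_u$. Cohen-Addad, Mallmann-Trenn and Saulpic (2022) showed that two communities of size at least $N/f$ can be recovered in linear time when $f=O(\log\log N)$ and $\min_u (p_u-q_u)/\sqrt{p_u}\ge Cf^{5/2}\sqrt{\log N/N}$.

We give a short proof of this theorem, whose tools are the inequalities of Markov, Chebyshev and Cauchy–Schwarz. The same argument covers the undirected model. It also replaces $f^{5/2}$ by $f$, removes the restriction on $f$, and raises the success probability from $2/3$ to $1-o(1)$.

**Keywords:** Exact Recovery; Stochastic Block Model; Heterogeneous Degrees; Linear-Time Algorithms.

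## 1. Introduction

A clustering algorithm can be tested by hiding a partition in a random graph and asking the algorithm to find it. The *Stochastic Block Model* (SBM) does this by joining vertices with probability $p$ inside a community and with probability $q<p$ across communities. All members of a community then have the same expected degree, which is far from what one sees in social networks.

Cohen-Addad et al. (2022) therefore proposed the DHSBM, a directed model in which every vertex has its own two probabilities. They showed that a greedy linear-time algorithm recovers the communities within a constant factor of the threshold for the SBM. Their analysis is long, and relies on two Berry–Esseen theorems and on local estimates for binomial distributions. This raises the question of whether their theorem has an elementary proof.

### 1.1. Our Results

We give such a proof. One algorithm, which is told neither $f$ nor any edge probability, handles both models.

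**Theorem 1** *Let $G$ be drawn from the DHSBM on $N$ vertices, with two communities of size at least $N/f$. Suppose that*
$$\min_u\frac{p_u-q_u}{\sqrt{p_u}}\ \ge\ 500f\sqrt{\frac{\log N}{N}}.$$
*Then* LayeredRecovery *outputs the two communities with probability $1-O((\log N)^{-1/4})$. It always runs in time $O(N+|E(G)|)$.*

**Theorem 2** *The same conclusions hold in the undirected SBM with two communities of size at least $N/f$, provided that $(p-q)/\sqrt p\ge 500f\sqrt{\log N/N}$.*

The probability is over the graph and the algorithm's coins together. Call the failure probability $\varepsilon$. By Markov's inequality, with probability at least $1-3\varepsilon=1-o(1)$ over the graph, the algorithm succeeds with probability at least $2/3$ over its coins. As $f\le f^{5/2}$, these statements contain Theorems 1 and 2 of Cohen-Addad et al. (2022). Their lower bound is a separate result, which we do not revisit.

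### 1.2. Technical Contributions

**Challenges** We keep the strategy of Cohen-Addad et al. (2022). A random cut has a slight accidental correlation with the communities, and repeated votes on fresh edges amplify it. In their proof, three matters account for most of the work.

First, a vote must have an advantage proportional to its mean divided by its standard deviation, even when this ratio is much smaller than the error of a normal approximation. They use a coupling of three variables, local binomial estimates and a case analysis (their Lemmas 5, 6 and 15). Second, votes produce sides of unequal size. These must be subsampled, and two biases must be tracked (their Lemmas 7 and 9). Third, their $\sqrt{\log N}$ blocks are reused along an Euler tour and then merged (their Lemma 10 and Corollary 11).

**Contribution** The main simplification concerns the first matter. We write a vote exactly as $F+U-U'$, where $F\ge 0$ counts certain "forced" terms and, given these terms, $U$ and $U'$ are independent and identically distributed. The advantage is then at least the probability that $U$ and $U'$ fall in the same cell of a grid of width $F$. This is a collision probability, so Cauchy–Schwarz bounds it from below. No individual binomial probability is estimated in this step, and sparse and dense graphs are treated alike.

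The argument allows every term of a vote to have its own parameters. We can therefore compare two vertices directly, however different their degrees, and send them to opposite sides. The sides then always have equal size, so there is no subsampling and only one quantity to track.

Finally, about $N/\log N$ vertices suffice to triple that quantity, and $\log N$ disjoint sets of this size fit in the graph. A single pass through these sets replaces the Euler tour and the merging. The initial correlation is a sum of independent signs, so the hypergeometric Berry–Esseen theorem is not needed either.

### 1.3. Related Work

The exact recovery threshold of the SBM was found by Abbe et al. (2016) and Mossel et al. (2015). Both papers finish a rough clustering by local votes, as we do. Wang et al. (2020) reach that threshold in near-linear time.

The greedy placement of two vertices on opposite sides comes from Condon and Karp (2001), whose linear-time algorithm requires $p-q\ge N^{-1/2+\Omega(1)}$. Bollobás and Scott (2004) achieve linear time with a gap of order $\sqrt{p\log N/N}$ and unequal classes, in the homogeneous model where edges are denser across classes than within them. As we recall it, their algorithm also amplifies an imbalance along a sequence of disjoint vertex sets. We claim no novelty for pairing or for layering. Bounding a collision probability by Cauchy–Schwarz is also a standard device. Our contribution is the short analysis, valid for arbitrary $p_u$ and $q_u$.

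**Degree Heterogeneous Models** The closest work is Cohen-Addad et al. (2022). We take from it the notion of discrepancy and the form of the advantage bound. Its Lemma 6 also separates a nonnegative part from a vote, although differently. Cohen-Addad et al. (2026) make that algorithm differentially private, keeping its Euler tour. We use no result of these papers in our proofs.

### 1.4. Model and Notation

**Definition 3 (DHSBM and SBM)** *Let $f\ge2$, and let $N$ vertices be partitioned into communities $C_1,C_2$ of size at least $N/f$.*

1. *In the DHSBM, each arc $(u,v)$ with $u\neq v$ is present independently. Its probability is $p_u$ if $u$ and $v$ share a community, and $q_u<p_u$ otherwise.*
2. *In the SBM, each undirected edge is present independently, with probability $p$ or $q$ by the same rule. We view an edge as two opposite arcs, and set $p_u=p$ and $q_u=q$.*

In both models, arcs on distinct unordered pairs of vertices are independent. We use no other independence property of the graph.

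Logarithms are natural, and $\ell=\log N$. The constants in $O(\cdot)$ are absolute, so we may assume that $N$ exceeds an absolute constant. The graph is given by adjacency lists. Operations on $O(\log N)$-bit integers, including drawing one uniformly from a range, take unit time.

## 2. Description of the Algorithm

A *split of size $n$* is an ordered pair $(P,M)$ of disjoint sets of $n$ vertices each. The *score* of a vertex $u\notin P\cup M$ against this split is
$$s(u)=\#\{\text{arcs from }u\text{ to }P\}-\#\{\text{arcs from }u\text{ to }M\}.$$
A *layer* is a collection of disjoint pairs of vertices, and we also use its name for the set of these vertices. The basic step uses one split to turn a new layer into another split.

> **Algorithm 1** Orient$(L,(P,M))$
>
> **Input:** A layer $L$ and a split $(P,M)$ disjoint from it.
> **Output:** A split $(P',M')$ of the vertices of $L$.
>
> For each pair of $L$, put the vertex with the higher score against $(P,M)$ in $P'$, and the other in $M'$. Break a tie with a fair coin.

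We use layers $L_0,\dots,L_T$, where $T=\lceil\ell\rceil$. Layer $L_t$ has $n_t$ pairs, with
$$n_1=n_T=\lceil N/10\rceil,\qquad n_t=\lceil N/(10\ell)\rceil\quad\text{for all other }t.$$
Together they need $(0.6+o(1))N\le N$ vertices. Layer $L_1$ is large so that the initial correlation survives, and $L_T$ is large so that scores against it are reliable.

> **Algorithm 2** LayeredRecovery$(G)$
>
> **Input:** A graph $G$ on $N$ vertices.
> **Output:** A partition of its vertices.
>
> *Phase 1*
>
> 1. Order the vertices uniformly at random. Fill $L_0,\dots,L_T$ with consecutive pairs of this order.
> 2. Put the first vertex of each pair of $L_0$ in $P_0$, and the second in $M_0$.
> 3. For $t=1,\dots,T$, set $(P_t,M_t)\leftarrow$ Orient$(L_t,(P_{t-1},M_{t-1}))$.
>
> *Phase 2*
>
> 4. Label each vertex of $L_1$ with $+$ if its score against $(P_T,M_T)$ is positive, and with $-$ otherwise.
> 5. From each pair of $L_1$ with two different labels, put the $+$ vertex in $P^*$ and the $-$ vertex in $M^*$.
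> 6. Label all vertices outside $L_1$ as in line 4, using their scores against $(P^*,M^*)$.
> 7. Return the two label classes.

Line 1 takes time $O(N)$. If we store the layer and side of every vertex, a score is computed by one scan of an adjacency list. Each vertex is scored at most once per phase, so the total time is $O(N+|E(G)|)$.

## 3. Analysis of LayeredRecovery

Section 3.1 studies scores against a fixed split, and Sections 3.2 and 3.3 treat the two phases. The lemmas are proved in the appendices.

### 3.1. Notations and Overview of the Proof

Set $\gamma=500f\sqrt{\ell/N}$. In both theorems, $p_u-q_u\ge\gamma\sqrt{p_u}$ for every $u$. Hence $\gamma\le\sqrt{p_u}\le1$, and in particular $f\le\sqrt N$.

The *discrepancy* and the *strength* of a split $(P,M)$ of size $n$ are
$$\Delta=|P\cap C_1|-|M\cap C_1|=|M\cap C_2|-|P\cap C_2|,\qquad z=\frac{\gamma\Delta}{\sqrt n}.$$
We write $\Delta_t$ and $z_t$ for their values at $(P_t,M_t)$. A score is *correct* if it is positive for a vertex of $C_1$, or negative for a vertex of $C_2$.

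The plan is to show that each layer triples the strength until it reaches $1$, and that the last layer raises it to $3\sqrt\ell$. At that strength all scores are likely to be correct. Both steps rest on the following inequality.

**Lemma 4** *Let $S=\sum_i(X_i-Y_i)$, where all the $X_i$ and $Y_i$ are independent Bernoulli variables, with respective means $a_i\ge b_i$. Let $A,z>0$ satisfy $\sum_i a_i\le A$ and $\mathbb E S\ge z\sqrt A$. Then:*

1. $\mathbb P[S\le0]\le e^{-z^2/4}$.
2. *If $A\ge1$, then* $\mathbb P[S>0]-\mathbb P[S<0]\ge\min(1,z)/12$.

Up to sign, a score is a sum of this form. So is the difference between the scores of two vertices from different communities. This gives bounds in which the individual degrees no longer appear.

**Lemma 5** *Fix a split of size $n$ and strength $z>0$, and consider vertices outside it.*

1. *The score of any given vertex is correct with probability at least $1-e^{-z^2/4}$.*
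2. *If $n\gamma^2\ge1$, $u\in C_1$ and $v\in C_2$, then* $\mathbb P[s(u)>s(v)]-\mathbb P[s(u)<s(v)]\ge\min(1,z)/12$.

### 3.2. Analysis of Phase 1

A pair is *mixed* if its vertices lie in different communities. A mixed pair of $L_t$ contributes $+1$ to $\Delta_t$ if its vertex from $C_1$ goes to $P_t$, and $-1$ otherwise. All other pairs contribute $0$.

Set $\zeta_0=\ell^{1/4}\sqrt{f/N}$, so that $\zeta_0\le\gamma\le1$. Call the order drawn in line 1 *good* if $|z_0|\ge\zeta_0$ and every layer $L_t$ has at least $n_t/(2f)$ mixed pairs.

**Lemma 6** *The order is good with probability $1-O(\ell^{-1/4})$.*

From now on we fix a good order, which reveals nothing about the graph. Exchanging the names of the communities if necessary, we assume that $z_0\ge\zeta_0$. Lemma 5 and Chebyshev's inequality then describe one call to Orient.

**Lemma 7** *Let $1\le t\le T$ and $0<\zeta\le1$. Condition on any outcome of the first $t-1$ calls to* Orient *for which $z_{t-1}\ge\zeta$. Except with probability $O\big(f/(n_t\zeta^2)\big)$, we have $z_t\ge3\zeta$, and moreover $z_t\ge3\sqrt\ell\,\zeta$ if $t\in\{1,T\}$.*

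**Corollary 8** *With probability $1-O(\ell^{-1/2})$, Phase 1 ends with $z_T\ge3\sqrt\ell$.*

**Proof** For $t\ge1$, let $\zeta_t=\min(1,3^t\sqrt\ell\,\zeta_0)$. Apply Lemma 7 for $t=1,\dots,T$ in turn, with $\zeta=\zeta_{t-1}$. As long as no application fails, we have $z_t\ge\zeta_t$, so the next one is legitimate. Since $3^{T-1}\ge N/3$ and $\zeta_0\ge N^{-1/2}$, we have $\zeta_{T-1}=1$. The last application therefore gives $z_T\ge3\sqrt\ell$.

Note that $f/(N\zeta_0^2)=\ell^{-1/2}$, and that $\zeta_t^{-2}\le1+9^{-t}/(\ell\zeta_0^2)$ for $t\geq 1$. Up to a constant factor, the probability that some application fails is thus at most
$$\frac{f}{N\zeta_0^2}+\sum_{t=1}^{T-1}\frac{f\ell}{N\zeta_t^2}\ \le\ \ell^{-1/2}\sum_{t\ge0}9^{-t}+\frac{Tf\ell}{N}.$$
This is $O(\ell^{-1/2})$, because $f\le\sqrt N$. ■

### 3.3. Analysis of Phase 2

The second phase applies the first part of Lemma 5 twice, once in line 4 and once in line 6.

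**Lemma 9** *For a fixed good order, the probability that $z_T\ge3\sqrt\ell$ and yet the output differs from $\{C_1,C_2\}$ is at most $2/N$.*

**Proof of Theorems 1 and 2** By Lemma 6, Corollary 8 and Lemma 9, the algorithm fails with probability at most $O(\ell^{-1/4})+O(\ell^{-1/2})+2/N=O(\ell^{-1/4})$. The running time was established in Section 2. ■

## Appendix A. Auxiliary Claim

**Proof of Lemma 4** Let $\delta_i=a_i-b_i$ and $\mu=\sum_i\delta_i=\mathbb ES$.

*Part 1.* This is the usual Chernoff argument. For $x>0$, Markov's inequality and the bound $x/(1+x)\ge x-x^2$ give
$$\mathbb P[S\le0]\le\mathbb E\big[(1+x)^{-S}\big]=\prod_i\Big(1-\frac{a_ix}{1+x}\Big)(1+b_ix)\le e^{-\mu x+Ax^2}.$$
Taking $x=\mu/(2A)$ yields $e^{-\mu^2/(4A)}\le e^{-z^2/4}$.

*Part 2.* The term $X_i-Y_i$ equals $-1$ with probability $w_i=b_i(1-a_i)$, and equals $+1$ with probability $w_i+\delta_i$. The two factors of $w_i$ add up to $1-\delta_i\le1$. Therefore $w_i\le(1-\delta_i)/4$ and $w_i\le(1-\delta_i)b_i$, and we can choose $r_i\in[0,1/2]$ with
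$$w_i=(1-\delta_i)\,r_i(1-r_i)\qquad\text{and}\qquad r_i(1-r_i)\le b_i.$$
(If $\delta_i=1$, take $r_i=0$.) The terms can thus be generated independently as follows. With probability $\delta_i$, term $i$ is *forced* and equals $1$. Otherwise it is the difference of two independent Bernoulli variables of mean $r_i$.

Condition on the set of forced terms, and let $F$ be its size. Then $S=F+U-U'$, where $U$ and $U'$ are independent and identically distributed, with variance at most $\sum_ib_i\le A$. Since $U-U'$ is symmetric, the conditional value of $\mathbb P[S>0]-\mathbb P[S<0]$ is
$$\mathbb P[-F<U-U'\le F]\ \ge\ \mathbb P\big[|U-U'|<F\big].$$

Suppose that $F\ge1$. By Chebyshev's inequality, $|U-\mathbb EU|<2\sqrt A$ with probability at least $3/4$. Cover this range by $h=\lceil4\sqrt A/F\rceil$ disjoint half-open intervals $I_1,\dots,I_h$ of length $F$. By Cauchy–Schwarz,
$$\mathbb P\big[|U-U'|<F\big]\ \ge\ \sum_{j=1}^h\mathbb P[U\in I_j]^2\ \ge\ \frac{(3/4)^2}{h}\ \ge\ \frac12\cdot\frac{F}{F+4\sqrt A}.$$
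The resulting bound also holds, trivially, when $F=0$.

It remains to average over the forced set. As $F$ is a sum of independent Bernoulli variables, $\mathbb EF=\mu$ and $\mathbb E[F^2]\le\mu^2+\mu$. Using Cauchy–Schwarz again, and then $A\ge1$ and $\mu\ge z\sqrt A$, we obtain
$$\mathbb E\Big[\frac{F}{F+4\sqrt A}\Big]\ \ge\ \frac{(\mathbb EF)^2}{\mathbb E\big[F(F+4\sqrt A)\big]}\ \ge\ \frac{\mu}{\mu+1+4\sqrt A}\ \ge\ \frac{z}{z+5}\ \ge\ \frac{\min(1,z)}6.$$
Together with the factor $1/2$ above, this proves the claim. ■

## Appendix B. Proofs of the Upper Bound

### B.1. Proof of Section 3.1

**Proof of Lemma 5** The set $P$ has $\Delta>0$ more vertices of $C_1$ than $M$ has, and $\Delta$ fewer vertices of $C_2$. So we can match $P$ to $M$ in such a way that $\Delta$ couples join $P\cap C_1$ to $M\cap C_2$, and every other couple lies within one community.

Group the arcs leaving a vertex $u$ by these couples. This writes $s(u)$ if $u\in C_1$, and $-s(u)$ if $u\in C_2$, as a sum of $n$ terms as in Lemma 4. Exactly $\Delta$ terms have $(a_i,b_i)=(p_u,q_u)$, and the others have $a_i=b_i\le p_u$. The mean of the sum is
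$$\Delta(p_u-q_u)\ \ge\ \Delta\gamma\sqrt{p_u}\ =\ z\sqrt{np_u}.$$
Part 1 follows from Lemma 4 with $A=np_u$.

For part 2, the two scores involve distinct pairs of vertices, so $s(u)-s(v)$ is also a sum as in Lemma 4. Take $A=np_u+np_v\ge n\gamma^2\ge1$. The mean is at least $z(\sqrt{np_u}+\sqrt{np_v})\ge z\sqrt A$, and Lemma 4 applies. ■

### B.2. Proofs of Section 3.2

**Proof of Lemma 6** A given pair is mixed with probability
$$\varphi=\frac{2|C_1||C_2|}{N(N-1)}\ge\frac1f.$$
Given that it is mixed, any other pair is mixed with probability
$$\frac{2(|C_1|-1)(|C_2|-1)}{(N-2)(N-3)}\le\big(1+O(1/N)\big)\varphi.$$
The number of mixed pairs in $L_t$ therefore has mean $n_t\varphi$ and variance at most $n_t\varphi+O(n_t^2\varphi^2/N)=O(n_t\varphi)$. By Chebyshev's inequality, it is below $n_t/(2f)$ with probability $O(f/n_t)$. The sum of these probabilities over all layers is $O(f\ell^2/N)=O(\ell^2/\sqrt N)$.

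Now condition on the unordered pairs of every layer, and suppose that $L_0$ has $m\ge n_0/(2f)\ge\sqrt N/(20\ell)$ mixed pairs. The orders within the pairs are independent and uniform, so $\Delta_0$ is a sum of $m$ independent uniform signs. It takes each value with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le m^{-1/2}$. Hence
$$\mathbb P\big[|\Delta_0|<\ell^{-1/4}\sqrt m\,\big]\le2\ell^{-1/4}+m^{-1/2}=O(\ell^{-1/4}).$$
Outside this event, $|z_0|\ge\gamma\ell^{-1/4}/\sqrt{2f}\ge\zeta_0$. ■

**Proof of Lemma 7** The earlier calls depend only on their own coins and on arcs within $L_0\cup\dots\cup L_{t-1}$. The conditioning therefore leaves the law of the arcs from $L_t$ to $L_{t-1}$ unchanged.

Let $m\ge n_t/(2f)$ be the number of mixed pairs of $L_t$. Different pairs use different arcs and coins, so $\Delta_t$ is a sum of $m$ independent signs. Ties are broken fairly and $n_{t-1}\gamma^2\ge1$, so by Lemma 5 each sign has mean at least $\zeta/12$. Chebyshev's inequality gives
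$$\mathbb P\Big[\Delta_t<\frac{m\zeta}{24}\Big]\le\frac{24^2}{m\zeta^2}=O\Big(\frac f{n_t\zeta^2}\Big).$$
Outside this event,
$$z_t=\frac{\gamma\Delta_t}{\sqrt{n_t}}\ \ge\ \frac{\gamma\sqrt{n_t}}{48f}\,\zeta\ =\ \frac{500}{48}\sqrt{\frac{\ell n_t}{N}}\;\zeta\ \ge\ 3\zeta\sqrt{\frac{10\ell n_t}{N}}.$$
The last square root is at least $1$ for every layer, and at least $\sqrt\ell$ for $t\in\{1,T\}$. ■

### B.3. Proof of Section 3.3

**Proof of Lemma 9** Consider any fixed split of strength at least $3\sqrt\ell$. By Lemma 5 and a union bound, some vertex outside it has an incorrect score with probability at most $Ne^{-9\ell/4}\le1/N$. We use this bound twice.

First, Phase 1 depends only on its coins and on arcs between consecutive layers. As $T\ge3$, it is independent of the arcs from $L_1$ to $L_T$. Given any outcome of Phase 1 with $z_T\ge3\sqrt\ell$, all scores in line 4 are therefore correct, except with probability $1/N$.

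Second, let $(P^\circ,M^\circ)$ be the split formed from the mixed pairs of $L_1$ by putting their vertices from $C_1$ in $P^\circ$ and their vertices from $C_2$ in $M^\circ$. This split does not depend on the graph. Its size and its discrepancy both equal the number $m\ge N/(20f)$ of these pairs, so its strength is $\gamma\sqrt m\ge3\sqrt\ell$. Without any conditioning on the graph, all vertices outside $L_1$ therefore have correct scores against it, except with probability $1/N$.

If line 4 makes no error, then $(P^*,M^*)=(P^\circ,M^\circ)$. Outside the two exceptional events, the algorithm thus labels all of $C_1$ with $+$ and all of $C_2$ with $-$. A union bound completes the proof. ■
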